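# THE MINIMAX REGRET IN THE COMPOUND DECISION PROBLEM FOR TWO COMPLETELY SPECIFIED DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Suppose that $n$ decisions are to be made at once between two known distributions, the two kinds of error costing $a$ and $b$. Hannan and Robbins [1], following Robbins [2], showed that for large $n$ the average risk can be brought uniformly close to the envelope risk function of invariant decision functions. Call the excess over this envelope the *regret*, and let $\rho_n$ be its minimax value. For any two distributions that are neither identical nor mutually singular we prove the following.

(i) For an explicit quantity $M_n$ and every $n$, we have $M_n/4\le\rho_n\le C(M_n+1/n)$, where $C$ depends only on $a$ and $b$. For each fixed pair, $\rho_n$ has exactly the order of $M_n$ (Theorem 1).

(ii) The sequence $n\rho_n$ is bounded if and only if an explicit function $\kappa$ on $(0,1)$ exists and is essentially bounded. If in addition $\kappa$ vanishes at both ends of the interval, then $n\rho_n\to\operatorname{ess\,sup}\kappa$. This limit is attained by the procedure of [1] with a truncated maximum likelihood estimate (Theorem 2). The condition holds in Robbins' normal example.

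(iii) Always $\liminf n\rho_n\ge\sqrt{ab}/(2\pi)$, and for $a=b$ this constant is best possible (Corollary).

(iv) The sequence $\sqrt n\,\rho_n$ always converges. Its limit is expressed through the atoms of the likelihood ratio and the value of a game with one normal observation (Theorem 3).

Hannan and Van Ryzin [3] bounded the excess over the larger, *simple* envelope by $O(n^{-1/2})$, and by $o(n^{-1/2})$ or $O(n^{-1})$ under assumptions on the distribution of the likelihood ratio. Hannan and Huang [4] bounded the distance between the two envelopes by $O(n^{-1/2})$. Gilliland, Hannan and Huang [5] obtained the rate $O(n^{-1/2})$ for a Bayes procedure. The sharper comparisons of envelopes in [6], [7], [8] concern squared error. For independent random states, Jiao, Zhang and Nowak [9] found minimax rates over classes of pairs defined by a margin condition. To my knowledge, neither the order of $\rho_n$ for a general given pair nor the constants in (ii)–(iv) have been found before.

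**2. Statement and reduction of the problem.** Let $P_0$ and $P_1$ be distinct and not mutually singular, with densities $f_0,f_1$ relative to $\mu=P_0+P_1$. The observations $x_1,\dots,x_n$ are independent, and $x_i$ has distribution $P_{\theta_i}$ with $\theta_i\in\{0,1\}$. A decision function $\mathbf t$ decides "$\theta_i=1$" with probability $t_i(\mathbf x)$. For given $a,b>0$ its risk is
$$R(\mathbf t,\boldsymbol\theta)=\frac1n\sum_i E\,[a\theta_i(1-t_i)+b(1-\theta_i)t_i].$$
Let $\bar\theta=n^{-1}\sum\theta_i$. Write $\phi(\bar\theta)$ for the least risk of a simple decision function, $t_i=t(x_i)$. Write $\phi_n(\bar\theta)\le\phi(\bar\theta)$ for the least risk of one that commutes with permutations of the coordinates, that is, an invariant one. We study
$$\rho_n=\inf_{\mathbf t}\max_{\boldsymbol\theta}\,[R(\mathbf t,\boldsymbol\theta)-\phi_n(\bar\theta)].\tag{2.1}$$
Theorems 4 and 5 of [1] say that $\rho_n\to0$. Averaging over permutations shows that only invariant $\mathbf t$ need be considered in (2.1). For these we denote the regret at $\bar\theta=k/n$ by $\operatorname{Reg}(\mathbf t,k)$.

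For $0<q<1$ let $P_q=(1-q)P_0+qP_1$, with density $f_q$ and expectation $E_q$, and let $\eta_q=qf_1/f_q$. Define
$$s(q)=q(1-q),\qquad u(q)=E_q(\eta_q-q)^2,\qquad w(q)=E_q\,\eta_q(1-\eta_q).$$
The functions $u$ and $w$ are positive and continuous, and $u+w=s$. Moreover
$$u=s^2I,\qquad I(q)=\int\frac{(f_1-f_0)^2}{f_q}\,d\mu,\qquad w=s\int\frac{f_0f_1}{f_q}\,d\mu.\tag{2.2}$$
Thus $qI(q)$ is nondecreasing and $(1-q)I(q)$ is nonincreasing. Put
$$\delta(q)=\{1+n\min(u,w)\}^{-1/2},\qquad d(q)=s(q)\delta(q)/12.$$

Let $\tau(q)=\log\{q/(1-q)\}$ and $U_p=\{q:|\tau(q)-\tau(p)|\le1\}$. The derivatives of $\log s$ and $\log f_q$ with respect to $\tau$ are at most 1 in absolute value. By (2.2), *each of $s,u,w,\delta,d$ therefore varies on $U_p$ by at most an absolute factor.* Below, $C$ and $c$ are positive constants, absolute unless something else is indicated.

Define
$$q(x)=\frac{bf_0(x)}{af_1(x)+bf_0(x)},\qquad \tilde\Lambda=aP_1+bP_0,\qquad q_0=\frac b{a+b}.$$
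Let $\Lambda$ be the restriction to $(0,1)$ of the image of $\tilde\Lambda$ under $x\mapsto q(x)$. It is a nonzero finite measure. We have $aP_1=(1-q(x))\tilde\Lambda$ and $bP_0=q(x)\tilde\Lambda$. With $\alpha=p(1-q)$ and $\beta=q(1-p)$,
$$\phi(p)=\int\min(\alpha,\beta)\,\Lambda(dq)=E_p\min\{a\eta_p,\,b(1-\eta_p)\}\le(a+b)w(p).\tag{2.3}$$
In particular $\Lambda=-\phi''$. Note that $\alpha-\beta=p-q$, that $\alpha/\beta=e^{\tau(p)-\tau(q)}$, and that both $s(p)$ and $s(q)$ lie between $\alpha$ and $\beta$.

An invariant $\mathbf t$ is determined by its first coordinate $t(x_1;\cdot)$, a symmetric function of the other $m=n-1$ observations. Let $Q_j$ be the law of a random arrangement of $j$ observations from $P_1$ and $m-j$ from $P_0$. For $p=k/n$ put
$$A=\alpha Q_{k-1},\qquad B=\beta Q_k,$$
with $A=0$ if $k=0$ and $B=0$ if $k=n$. A *test* is a function of $m$ observations with values in $[0,1]$. For a test $t$ define
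$$e_k(q,t)=\int(1-t)\,dA+\int t\,dB-\|A\wedge B\|=\int(1-t)\,d(A-B)^++\int t\,d(B-A)^+.$$
The risk of $\mathbf t$ is the $\tilde\Lambda$-integral of $\int(1-t)\,dA+\int t\,dB$, taken with $q=q(x_1)$. Minimizing under the integral gives $\phi_n$, as in [1, Sec. 6]. Hence
$$\operatorname{Reg}(\mathbf t,k)=\int e_k\big(q(x),t(x;\cdot)\big)\,\tilde\Lambda(dx).\tag{2.4}$$
Points with $q(x)=0$ or $1$ contribute nothing if the decision there is $1$ or $0$, respectively.

**3. Sums of independent trials.** Fix $q$, write $\eta_j=\eta_q(x_j)$, and put
$$S=\sum_{j=2}^n\eta_j,\qquad V=\sum_{j=2}^n\eta_j(1-\eta_j),\qquad \zeta=\min\{1,(|k-S|+1)/V\}.$$
Let $c_j$ be the probability of $j$ successes in independent trials with success probabilities $\eta_2,\dots,\eta_n$. Writing $\operatorname{bin}$ for binomial probabilities, we have by Bayes' formula
$$\operatorname{bin}(m,q;j)\,dQ_j=c_j\,dP_q^m.\tag{3.1}$$
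It follows that $A$ and $B$ have densities $c_{k-1}$ and $c_k$ relative to the common measure $s(q)P_q^m/\operatorname{bin}(n,q;k)$.

The sequence $c_j$ is log-concave. By Darroch's theorem [10], each of its modes is within 1 of its mean $S$. The device of combining this theorem with tilting is taken from Pitman [11].

LEMMA 1. *If $c_{k-1}>c_k$ then $S\le k$, and if $c_k>c_{k-1}$ then $S\ge k-1$. In all cases*
$$|c_{k-1}-c_k|\le\zeta\max(c_{k-1},c_k).$$
*If $\zeta\le\frac12$, then $c_{k-1}$ and $c_k$ are positive and*
$$\Big|\log\frac{c_{k-1}}{c_k}-\frac{k-S}V\Big|\le\frac1V+C\zeta^2.$$

PROOF. For $z>0$, the distribution proportional to $c_jz^j$ again counts successes in independent trials. Its mean is
$$S(z)=S+(z-1)\sum_j\frac{\eta_j(1-\eta_j)}{1+(z-1)\eta_j}.$$
If $1<z<c_{k-1}/c_k$, it has a mode at most $k-1$, so $k\ge S(z)\ge S+(1-1/z)V$. If $c_{k-1}/c_k<z<1$, then likewise $k-1\le S(z)\le S-(1-z)V$. Letting $z\to c_{k-1}/c_k$ gives the assertions preceding the last.

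The support of $(c_j)$ is an interval of integers extending at least $V$ on each side of $S$. If $\zeta\le\frac12$, it therefore contains $k-1$ and $k$. For $z=c_{k-1}/c_k$ we then have $|z-1|\le2\zeta$. Both $k-1$ and $k$ are modes of the tilted distribution, so $k-1\le S(z)\le k$. Finally $(S(z)-S)/V$ lies between $1-1/z$ and $z-1$, and so differs from $\log z$ by at most $C\zeta^2$. ∎

We also need moments. Let $s,u,w$ be evaluated at $q$, and put $p=k/n$ and $y=|p-q|/s$. Direct calculation gives
$$E_0\eta_q=\frac w{1-q},\qquad E_1\eta_q=1-\frac wq,\qquad q\operatorname{Var}_1\eta_q+(1-q)\operatorname{Var}_0\eta_q=\frac{uw}s.$$
The ratios $p/q$ and $(1-p)/(1-q)$ lie in $[1-y,1+y]$. Under $Q_{k-1}$ or $Q_k$, the pair $(S,V)$ is a sum of $n$ independent terms, $k$ of them generated by $P_1$, with one term removed. Under either measure, therefore,
$$\begin{gathered}\big|ES-nq-n(p-q)u/s\big|=\big|ES-k+n(p-q)w/s\big|\le1,\\ \operatorname{Var}S\le(1+y)\,nuw/s\le(1+y)\,n\min(u,w),\\ |EV-nw|\le nwy+\tfrac14,\qquad \operatorname{Var}V\le\tfrac14EV.\end{gathered}\tag{3.2}$$
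These imply
$$E\zeta^2\le C(y^2+\delta^2)\qquad\text{if }y\le\tfrac12.\tag{3.3}$$
Indeed, if $nw\le1$ then $\delta^2\ge\frac12$ and there is nothing to prove. Otherwise $EV\ge nw/4$, and Chebyshev's inequality gives $\Pr(V<nw/8)\le4/(nw)$. Also $E(|k-S|+1)^2\le C\{(nwy)^2+nw\}$, and $1/(nw)\le2\delta^2$.

**4. The regret of a single test.** Put $\Delta=|\tau(p)-\tau(q)|$, with $\Delta=\infty$ if $p=0$ or $1$.

LEMMA 2. *Let $T\ge1$ and $nu(q)\ge\frac14$. Let $t$ be a test equal to 1 when $S-nq>T\sqrt{nu}$ and to 0 when $S-nq<-T\sqrt{nu}$. Then, with constants depending only on $T$,*
$$e_k(q,t)\le\begin{cases}Cs\delta\exp(-cy^2/\delta^2),&y\le\frac12,\\[4pt] \dfrac{Cs}n\Big(\dfrac{e^{-cnu}}u+\dfrac{e^{-\Delta-cnw}}w\Big),&y>\frac12.\end{cases}$$

PROOF. Suppose $p\ge q$. By Lemma 1,
$$e_k(q,t)\le\alpha\int_{G_1}\zeta\,dQ_{k-1}+\beta\int_{G_2}\zeta\,dQ_k,\tag{4.1}$$
where $G_1=\{S\le nq+T\sqrt{nu}\}$ and $G_2=\{S\ge k-1\}$. If $p<q$, the same holds with $(\alpha,Q_{k-1})$ and $(\beta,Q_k)$ interchanged, $G_1=\{S\ge nq-T\sqrt{nu}\}$ and $G_2=\{S\le k\}$. In both cases the first coefficient is at most $s(1+y)$, and the second is $e^{-\Delta}$ times the first.

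By (3.2), $G_1$ requires $S$ to deviate from its mean by at least $nuy-(T+2)\sqrt{nu}$, and $G_2$ requires a deviation of at least $nwy-2$. Bernstein's inequality gives
$$\Pr(G_1)\le C\exp\Big(-\frac{cnuy^2}{1+y}\Big),\qquad\Pr(G_2)\le C\exp\Big(-\frac{cnwy^2}{1+y}\Big).$$
(It is needed only when $y\sqrt{nu}\ge2(T+2)$, respectively $nwy\ge4$. Otherwise the bounds hold for large enough $C$.)

For $y\le\frac12$, apply the Schwarz inequality and (3.3) to (4.1). The result is $Cs(y+\delta)\exp(-cy^2/\delta^2)$, which gives the first bound after $c$ is reduced. For $y>\frac12$, use $\zeta\le1$ and the inequality $ye^{-cxy}\le Ce^{-cx/4}/x$, with $x=nu$ and $x=nw$. ∎

Now fix the pair, $T$, and a compact set $K\subset(0,1)$. For such tests, all large $n$, all $k$ and all $q\in K$, the lemma gives
$$e_k(q,t)\le C_Kn^{-1/2}\exp\{-c_Kn(p-q)^2\}.\tag{4.2}$$

**5. The order of the minimax regret.** If $nI(\frac12)>4$, define $q^-<\frac12<q^+$ by
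$$n(q^-)^2I(q^-)=1=n(1-q^+)^2I(q^+).$$
Otherwise put $q^-=q^+=\frac12$. The roots exist and are unique, by the monotonicity noted after (2.2) and the bound $u\le s$. For a fixed pair, $q^-\to0$ and $q^+\to1$. The same monotonicity gives
$$nu(q)\le1\quad(q\le q^-),\qquad\int_0^{q^-}qI(q)\,dq\le\frac1n,\tag{5.1}$$
and, when $q^-<\frac12$,
$$nu(q)\ge q/(4q^-)\qquad(q^-\le q\le\tfrac12).\tag{5.2}$$
Symmetric statements hold at the upper end.

Let $\hat p$ be the smallest maximizer of $\sum_1^n\log f_p(x_i)$ over $[q^-,q^+]$. Define $\mathbf t^*$ by
$$t_i^*=1\text{ if }q(x_i)<\hat p,\qquad t_i^*=0\text{ otherwise}.$$
This is the decision function (5.1) of [1], with $\hat p$ as the estimate.

The log-likelihood is concave in $p$. Its derivative at $q=q(x_1)$ is $(S+q_0-nq)/s(q)$. Hence $t_1^*$ equals the test $t_q^*$ which is 1 for $q<q^-$, is 0 for $q\ge q^+$, and otherwise is the indicator of $S>nq-q_0$. In the last case Lemma 2 applies with $T=2$.

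For a measure $\nu$ on $(0,1)$ define
$$M_n(\nu)=\sup_{0<p<1}d(p)\,\nu[p-d(p),\,p+d(p)],\qquad N(\nu)=\sup_{0<p<1}\frac{s(p)\nu(U_p)}{w(p)},$$
and put $M_n=M_n(\Lambda)$.

LEMMA 3. *For every $\nu$, $n$ and $k$,*
$$\int e_k(q,t_q^*)\,\nu(dq)\le CM_n(\nu)+\frac{CN(\nu)}n+\int_{(0,q^-)}q\,d\nu+\int_{[q^+,1)}(1-q)\,d\nu.$$

PROOF. For $q<q^-$ we have $e_k\le\beta\le q$, and for $q\ge q^+$ we have $e_k\le\alpha\le1-q$. This accounts for the last two terms. It remains to integrate over $[q^-,q^+)$.

For any $p\in(0,1)$, a subinterval of $U_p$ of length at most $d(p)$ is covered by a bounded number of intervals $[q-d(q),q+d(q)]$ with $q\in U_p$. Its measure is thus at most $CM_n(\nu)/d(p)$. Since $U_p$ has length at most $Cs(p)$, it follows that
$$s(p)\nu(U_p)\le CM_n(\nu)/\delta(p)^2\le C(1+nu(p))M_n(\nu).\tag{5.3}$$

Now let $p=k/n$. If $y\le\frac12$, then $1-e^{-\Delta}\le y$ shows that $q\in U_p$. Lemma 2 then gives
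$$e_k\le Cd(p)\exp\{-c(p-q)^2/d(p)^2\}.$$
Summing over consecutive intervals of length $d(p)$, we find that these $q$ contribute at most $CM_n(\nu)$.

For $y>\frac12$, use the sets $U_{p_i}$ that meet $[q^-,q^+)$, where $\tau(p_i)=i$ is an integer. On these $nu(p_i)\ge c$. By Lemma 2 and (5.3), the $i$th set contributes at most
$$CM_n(\nu)e^{-cnu(p_i)}+Cn^{-1}N(\nu)e^{-|i-\tau(p)|}.$$
By (5.2), $nu(p_i)$ is bounded below by a geometrically increasing sequence as one moves from either end toward $\frac12$. So both exponential factors have bounded sums. ∎

THEOREM 1. *There is a constant $C_{a,b}$, depending only on $a$ and $b$, such that for every $n$ and every pair of distinct, not mutually singular distributions,*
$$\tfrac14M_n\le\rho_n\le\max_k\operatorname{Reg}(\mathbf t^*,k)\le C_{a,b}(M_n+1/n).$$
*For each fixed pair, $\rho_n/M_n$ is bounded away from 0 and $\infty$.*

PROOF. *Upper bound.* We apply Lemma 3 to $\Lambda$. On $U_p$ we have $\min(\alpha,\beta)\ge s(p)/e$, so (2.3) gives
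$$N(\Lambda)\le e(a+b).\tag{5.4}$$
If $0<q(x)\le p\le q_0/2$, then $\eta_p(x)\ge q_0$, and so $\eta_p(x)-p\ge q_0/2$. Chebyshev's inequality and $P_0\le2P_p$ give
$$\int_{(0,p]}q\,d\Lambda=bP_0\{0<q(x)\le p\}\le8b\,u(p)/q_0^2\qquad(p\le q_0/2).\tag{5.5}$$
At $p=\min(q^-,q_0/2)$ this is at most $C_{a,b}/n$, by (5.1). The interval $[q_0/2,q^-)$, if nonempty, is covered by at most $C_{a,b}$ sets $U_p$ with $p\le q^-$. By (5.1) and (5.3), each contributes at most $CM_n$ to $\int q\,d\Lambda$. The upper end is symmetric.

*Lower bound.* We average over independent random states, a standard device (see [12, Proposition 3]). Fix $p\in(0,1)$, and let $k$ be binomial $(n,p)$. Form $\alpha$ and $\beta$ from this $p$, and form $c_j$ and $V$ from $\eta_p$. By (3.1), for any test $t$ and with expectations under $P_p^m$,
$$\sum_k\operatorname{bin}(n,p;k)\,e_k(q,t)=\alpha E(1-t)+\beta Et-E\sum_k\min(\alpha c_{k-1},\beta c_k).\tag{5.6}$$

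Splitting the sum at a mode shows that $\sum_k\min(c_{k-1},c_k)\le1-\max_jc_j$. Chebyshev's inequality gives $\max_jc_j\ge3/\{4(4\sqrt V+1)\}$. Since $EV\le nw(p)$, Jensen's inequality yields
$$D:=E\max_jc_j\ge\tfrac16(1+nw(p))^{-1/2}.$$
Hence (5.6) is at least
$$\min(\alpha,\beta)-\max(\alpha,\beta)(1-D)\ge s(p)D-|p-q|.$$
Put $d_1=s(p)/\{12\sqrt{1+nw(p)}\}$. The last expression is at least $d_1$ when $|q-p|\le d_1$. By (2.4),
$$\rho_n\ge d_1\Lambda[p-d_1,p+d_1].$$

Next put $d_2=s(p)/\{12\sqrt{1+nu(p)}\}$, and use (5.6) at $p_\pm=p\pm2d_2$. Its last term is at most $\min(\alpha,\beta)$. So for $|q-p|\le d_2$, its values at $p_+$ and $p_-$ are at least $d_2\int(1-t)\,dP_{p_+}^m$ and $d_2\int t\,dP_{p_-}^m$, respectively. Now
$$\chi^2(P_{p_\pm}\|P_p)=4d_2^2I(p)\le1/(36n).$$
The total variation distance between $P_{p_+}^m$ and $P_{p_-}^m$ is therefore at most $(e^{1/36}-1)^{1/2}<\frac12$. Averaging the two values gives
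$$\rho_n\ge\tfrac14d_2\Lambda[p-d_2,p+d_2].$$
Since $d(p)=\max(d_1,d_2)$, the lower bound follows.

Finally fix the pair. Some compact subinterval of $(0,1)$ has positive $\Lambda$-measure. It is covered by $O(\sqrt n)$ intervals $[p-d(p),p+d(p)]$, each with $d(p)$ of order $n^{-1/2}$. Thus $nM_n$ is bounded away from 0. ∎

Every exponent between $\frac12$ and $1$ occurs. Any measure on $[0,1]$ of mass $a+b$ and first moment $b$ is the image of $\tilde\Lambda$ for some pair, so we may take $\Lambda$ supported near $\frac12$, with density proportional to $|q-\frac12|^{\gamma-1}$, $0<\gamma\le1$. Then $\rho_n$ has exact order $n^{-(1+\gamma)/2}$.

**6. The limiting problem.** From now on the pair is fixed. Put
$$\sigma^2=sw/u,\qquad r=u/w,\qquad Y=(S-nq)/\sqrt{nuw/s}.$$
Let $Z$ be standard normal. For measurable $\psi:\mathbb R\to[0,1]$ define
$$L_r(\psi,h)=E\big[(h-rZ)^+(1-\psi(h+Z))+(h-rZ)^-\psi(h+Z)\big].$$
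One observes $h+Z$ and must guess the sign of $h-rZ$. The target is random because the best invariant decision function uses the other observations as well as $k$.

Let $\psi_0$ be the indicator of $(0,\infty)$. The substitution $x=h+Z$ gives
$$\int L_r(\psi,h)\,dh=\int\big[(1-\psi(x))E(x-(1+r)Z)^++\psi(x)E(x-(1+r)Z)^-\big]dx.$$
The integrand is least for $\psi=\psi_0$. Evaluating the integral in that case,
$$\sigma^2\int L_r(\psi,h)\,dh\ \ge\ \sigma^2\int L_r(\psi_0,h)\,dh=\frac{\sigma^2(1+r)^2}2=\frac{s^3}{2uw}.\tag{6.1}$$

For finite sample spaces with full support, the Gaussian behavior of $Q_{k-1}$ against $Q_k$ is studied by Shvets [13]. Part (b) below follows Le Cam's usual argument for limits of tests (see [14, Ch. 15]).

LEMMA 4. *Fix $q\in(0,1)$, and evaluate $\sigma$ and $r$ at $q$.*

(a) *Let $q_n\to q$, $\epsilon_n\to0$ and $\sqrt n(k_n/n-q_n)/\sigma\to h$. Let $\psi$ be continuous almost everywhere. With $Y$ computed at $q_n$,*
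$$\sqrt n\,e_{k_n}\big(q_n,\psi(Y+\epsilon_n)\big)\to\sigma L_r(\psi,h).$$

(b) *Let $t_n$ be any tests. Every subsequence has a further subsequence, with an associated $\psi$, along which*
$$\liminf\sqrt n\,e_{k_n}(q,t_n)\ge\sigma L_r(\psi,h)$$
*for every real $h$ and all $k_n$ with $\sqrt n(k_n/n-q)/\sigma\to h$.*

PROOF. In (b) take $q_n=q$. Under any $Q_{j_n}$ with $j_n-nq_n=O(\sqrt n)$, (3.2) shows that $Y$ is tight and $V/n\to w$ in probability. Also
$$n^{-1/2}(k_n-S)=\sigma h-(\sigma u/s)Y+o_P(1).$$
Lemma 1 therefore gives, with $k=k_n$,
$$\sqrt n\log(c_{k-1}/c_k)=(\sigma/s)\{h-r(Y-h)\}+o_P(1).\tag{6.2}$$

(a) Under $Q_{k-1}$ and under $Q_k$, the central limit theorem for bounded summands shows that $Y$ converges in law to $h+Z$. We have
$$e_k=\alpha\int(1-t)(1-c_k/c_{k-1})^+dQ_{k-1}+\beta\int t\,(1-c_{k-1}/c_k)^+dQ_k,$$
and $\alpha,\beta\to s$. Both integrands are at most $\zeta$, and $\sqrt n\,\zeta$ is bounded in mean square by (3.3). So (6.2) may be integrated, which proves (a).

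(b) Let $Q=Q_{\lfloor nq\rfloor}$. Along a subsequence, $(Y,t_n)$ converges in law under $Q$ to a pair $(Z,\tilde t)$. Put $\psi(Z)=E(\tilde t\mid Z)$. By Lemma 1, under $Q$ and uniformly for $j-nq=O(\sqrt n)$,
$$\log\frac{dQ_j}{dQ_{j-1}}=\tau(j/n)-\tau(q)+\log\frac{c_j}{c_{j-1}}=\frac{(S-nq)-(j-nq)u/s}{nw}+o_P(n^{-1/2}).$$
Summing over $j$ gives
$$\log(dQ_{k_n}/dQ)=hY-h^2/2+o_P(1).$$
With $z=c_{k-1}/c_k$, and integrating only where the ratios are defined,
$$e_k(q,t_n)\ge\beta\int\big[(1-t_n)(z-1)^++t_n(1-z)^+\big]\frac{dQ_k}{dQ}\,dQ.$$
By (6.2) and Fatou's lemma for convergence in law, $\liminf\sqrt n\,e_{k_n}$ is at least
$$\sigma E\,e^{hZ-h^2/2}\big[(1-\psi(Z))\{h-r(Z-h)\}^++\psi(Z)\{h-r(Z-h)\}^-\big].$$
This equals $\sigma L_r(\psi,h)$. ∎

**7. Regret of order $1/n$.** Define
$$\kappa^*=\sup_J\frac1{|J|}\int_J\frac{s^3}{2uw}\,d\Lambda,$$
the supremum being over open intervals $J\subset(0,1)$. If $\Lambda$ is not absolutely continuous, then $\kappa^*=\infty$. If it has a density $\lambda=-\phi''$, then $\kappa^*$ is the essential supremum of
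$$\kappa(q)=\frac{\lambda s^3}{2uw}=\frac{\lambda(q)s(q)^2}2\Big(\frac1{u(q)}+\frac1{w(q)}\Big).\tag{7.1}$$

THEOREM 2. *Let $P_0$ and $P_1$ be distinct and not mutually singular.*

(a) $\liminf n\rho_n\ge\kappa^*$.

(b) *For every $n$, $\max_k\operatorname{Reg}(\mathbf t^*,k)\le C\kappa^*/n$, with $C$ absolute. Thus $\rho_n=O(1/n)$ if and only if $\kappa^*<\infty$.*

(c) *If $\kappa^*<\infty$ and $\kappa(q)\to0$ as $q\to0$ and as $q\to1$, then*
$$\lim n\rho_n=\lim\,n\max_k\operatorname{Reg}(\mathbf t^*,k)=\kappa^*.$$

PROOF. (a) Fix $J$, a point $q\in J$, and any tests $t_n$. With $k_n(h)=\lfloor nq+\sigma h\sqrt n\rfloor$,
$$\sum_{k/n\in J}e_k(q,t_n)=\sigma\int_{\{h:\,k_n(h)/n\in J\}}\sqrt n\,e_{k_n(h)}(q,t_n)\,dh.$$
Pass to a subsequence realizing the lower limit of the left side. Lemma 4(b), Fatou's lemma and (6.1) show that this lower limit is at least $s^3/(2uw)$.

Now take invariant $\mathbf t^{(n)}$ with maximum regret at most $\rho_n+n^{-2}$. Fatou's lemma applied to (2.4) gives
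$$\liminf\,(n|J|+1)(\rho_n+n^{-2})\ge\liminf\sum_{k/n\in J}\operatorname{Reg}(\mathbf t^{(n)},k)\ge\int_J\frac{s^3}{2uw}\,d\Lambda.$$

(b) We may assume $\kappa^*<\infty$. Let $\nu_0$ have density $uw/s^3$, so that $d\Lambda=2\kappa\,d\nu_0$. Then
$$M_n(\nu_0)\le C\sup\delta^2uw/s\le C/n,\qquad N(\nu_0)\le C\sup u/s\le C.$$
The density of $\nu_0$ is at most $I$. By (5.1), each of the last two terms in Lemma 3 is therefore at most $1/n$. Hence
$$\int e_k(q,t_q^*)\,\nu_0(dq)\le C/n,\tag{7.2}$$
and (b) follows.

(c) Let $K\subset(0,1)$ be a compact interval outside which $\kappa\le\epsilon$. By (7.2),
$$n\operatorname{Reg}(\mathbf t^*,k)\le2\kappa^*\,n\int_Ke_k(q,t_q^*)\,d\nu_0+C\epsilon.$$
It suffices to show that $\limsup n\int_Ke_{k_n}\,d\nu_0\le\frac12$ whenever $k_n/n$ converges, say to $p$. If $p\notin K$, the limit is 0 by (4.2). If $p\in K$, substitute $q=k_n/n-\sigma(p)h/\sqrt n$. Lemma 4(a) applies with $\psi=\psi_0$, and (4.2) supplies a dominating function. The upper limit is then at most
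$$\frac{uw}{s^3}\,\sigma^2\int L_r(\psi_0,h)\,dh=\frac12,$$
all functions being evaluated at $p$. ∎

COROLLARY. *For any distinct, not mutually singular $P_0$ and $P_1$,*
$$\liminf n\rho_n\ge\sqrt{ab}/(2\pi).$$
*For $a=b=1$ and the pair $N(-\xi,1)$, $N(\xi,1)$ with $\xi>0$, Theorem 2(c) applies, and $\lim_nn\rho_n$ tends to $1/(2\pi)$ as $\xi\to\infty$.*

PROOF. We may assume $\kappa^*<\infty$. Let $G=\sup w/\sqrt s$, which is positive and finite. Since $u\le s$, (7.1) gives $\lambda\le2\kappa^*Gs^{-3/2}$. By (2.2),
$$w(p)=s(p)\int_0^1\frac{s(q)\lambda(q)\,dq}{bp(1-q)+a(1-p)q}\le2\kappa^*Gs(p)\,\frac{\pi}{\sqrt{ab\,s(p)}}.$$
Dividing by $\sqrt{s(p)}$ and taking the supremum gives $\kappa^*\ge\sqrt{ab}/(2\pi)$.

For the normal pair, $\sqrt{s(q(x))}\,\tilde\Lambda(dx)$ is proportional to $e^{-x^2/2}dx$, and $\tau(q(x))=-2\xi x$. Fix $p$, and put $\gamma=\tau(p)/(4\xi^2)$ and $z=\tau(p)+2\xi x$. Then $\eta_p=e^z/(1+e^z)$. Under $P_p$ the variable $z$ has density $\lambda(p)s(p)^2\omega(z)$, where
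$$\omega(z)=2\cosh(z/2)\exp\{\gamma z-z^2/(8\xi^2)\}.$$
Consequently $2\kappa(p)=1/\bar u+1/\bar w$, with
$$\bar u=\int(\eta_p-p)^2\omega\,dz,\qquad\bar w=\int\eta_p(1-\eta_p)\,\omega\,dz.$$
By symmetry take $p\le\frac12$. If $\gamma\to-\infty$ and $\xi$ is bounded away from 0, then $p\to0$ and both integrals tend to infinity, as the range $-2\le z\le-1$ shows. For fixed $\xi$, the continuous function $\kappa$ therefore vanishes at both ends.

Now let $\xi\to\infty$ along a sequence on which $p$ converges and $\gamma$ has a finite limit $\gamma_0\le0$. We use Fatou's lemma and the fact that
$$\int\frac{e^{\gamma' z}}{2\cosh(z/2)}\,dz$$
is at least $\pi$ for every $\gamma'$, and is infinite for $|\gamma'|\ge\frac12$. If $\gamma_0\ge-\frac12$, then $\liminf\bar w\ge\pi$, while $\bar u\to\infty$ because its limiting integral diverges at $z=+\infty$. If $\gamma_0<-\frac12$, then $\bar w\to\infty$ and $p\to0$. In that case the identity $2\eta_p^2\cosh(z/2)=e^z/\{2\cosh(z/2)\}$ gives $\liminf\bar u\ge\pi$. Hence $\limsup_{\xi\to\infty}\kappa^*\le1/(2\pi)$. ∎

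Thus with unit losses, however far apart two overlapping distributions are, ignorance of $\bar\theta$ asymptotically costs at least $1/(2\pi)$ of an error in the worst case, summed over all $n$ decisions.

**8. Regret of order $n^{-1/2}$.** Let
$$v(r)=\inf_\psi\sup_hL_r(\psi,h).$$

THEOREM 3. *For any distinct, not mutually singular $P_0$ and $P_1$,*
$$\lim\sqrt n\,\rho_n=\Gamma:=\sup_{0<q<1}\Lambda\{q\}\,\sigma(q)\,v(r(q))<\infty.$$
*Moreover $v(r)\ge\{r(1+r)/(2\pi)\}^{1/2}$, with equality for $r\ge1$. Thus $\Gamma>0$ exactly when $\Lambda$ has an atom, and an atom at which $u\ge w$ has weight $\sigma v(r)=s/\sqrt{2\pi w}$.*

PROOF. *Lower bound.* Let $q$ be an atom. Since $e_k$ is affine in $t$, (2.4) gives $\operatorname{Reg}(\mathbf t,k)\ge\Lambda\{q\}e_k(q,\bar t)$, where $\bar t$ is the $\tilde\Lambda$-average of $t(x;\cdot)$ over $\{q(x)=q\}$. Lemma 4(b) now yields $\liminf\sqrt n\,\rho_n\ge\Gamma$.

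*Upper bound.* By (5.4) and (5.5), $s(p)\Lambda(U_p)\le C_{a,b}\min\{u(p),w(p)\}$ for $p$ near 0, and by symmetry for $p$ near 1. For such $p$ and every $n$,
$$\sqrt n\,d(p)\Lambda(U_p)\le\frac{s(p)\Lambda(U_p)}{\sqrt{\min(u,w)}}\le C_{a,b}\sqrt{s(p)}.$$
Given $\epsilon>0$, this is at most $\epsilon$ outside some compact $K\subset(0,1)$. On $K$, $\sqrt n\,d(p)$ is at most a constant $C_K$. In particular $M_n=O(n^{-1/2})$, so $\Gamma<\infty$.

Remove from $\Lambda$ a finite set $F$ of atoms, so that the remainder $\nu$ has no atom exceeding $\epsilon/C_K$. By compactness, $\limsup\sqrt n\,M_n(\nu)\le\epsilon$. The other terms in Lemma 3 are $O(1/n)$, by (5.1), (5.4) and (5.5). Hence
$$\limsup\sqrt n\,\max_k\int e_k(q,t_q^*)\,d\nu\le C\epsilon.\tag{8.1}$$

For each $q\in F$ choose $\psi_q$ with $\Lambda\{q\}\sigma\sup_hL_r(\psi_q,h)<\Gamma+\epsilon$. Replacing $\psi_q$ by $\psi_0$ outside $[-T,T]$ increases $L_r$ by at most $2E((1+r)Z-T)^+$, uniformly in $h$. A change inside $[-T,T]$ alters $L_r$ by at most a constant, depending on $T$ and $r$, times the $L^1$ norm of the change. We may therefore suppose that $\psi_q$ is continuous on $[-T,T]$ and equals $\psi_0$ outside.

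Use the test $\psi_q(Y)$ when $q(x_1)=q\in F$, and $t^*_{q(x_1)}$ otherwise. This defines an invariant decision function, and (4.2) applies to each $\psi_q(Y)$. Given any $k_n$, pass to a subsequence on which $\sqrt n(k_n/n-q)$ has a limit in $[-\infty,\infty]$ for every $q\in F$. At most one of these limits is finite. By Lemma 4(a), that atom contributes at most $\Gamma+\epsilon+o(1)$ to $\sqrt n\operatorname{Reg}$. By (4.2), the others contribute $o(1)$. Together with (8.1), this gives $\limsup\sqrt n\,\rho_n\le\Gamma+C\epsilon$.

*The value of the game.* Give $h$ the distribution $N(0,r)$, independently of $Z$. Then $h-rZ$ is independent of $h+Z$. Every $\psi$ therefore has average loss
$$E(h-rZ)^+=\{r(1+r)/(2\pi)\}^{1/2},$$
which proves the inequality.

For $r\ge1$ we construct a test with constant loss by solving Stein's equation [15]. Let $W$ be $N(0,1+r)$, with density $f_W$, and put
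$$g(x)=E\,\big|x+\sqrt{r^2-1}\,Z\big|,\qquad\chi(x)=\frac{\operatorname{Cov}\big(g(W),1_{\{W>x\}}\big)}{(1+r)f_W(x)}.$$
Both $x+g(x)$ and $x-g(x)$ are nondecreasing, and $\operatorname{Cov}(W,1_{\{W>x\}})=(1+r)f_W(x)$. Hence $|\chi|\le1$, and $\psi=(1+\chi)/2$ takes values in $[0,1]$. Differentiation gives
$$x\chi(x)-(1+r)\chi'(x)=g(x)-Eg(W).$$
Write $h-rZ=(h+Z)-(1+r)Z$ and integrate by parts to obtain
$$E(h-rZ)\chi(h+Z)=Eg(h+Z)-Eg(W)=E|h-rZ|-Eg(W).$$
For every $h$, therefore,
$$L_r(\psi,h)=\tfrac12E|h-rZ|-\tfrac12E(h-rZ)\chi(h+Z)=\tfrac12Eg(W)=\{r(1+r)/(2\pi)\}^{1/2}.\qquad∎$$

As an example, suppose each observation reveals its state, except that with probability $\epsilon\in(0,\frac12]$ it is erased. Then $\Lambda$ is a single atom of mass $(a+b)\epsilon$ at $q_0$, and $w=\epsilon s$. Hence $\sqrt n\,\rho_n\to\{ab\epsilon/(2\pi)\}^{1/2}$.

**9. Remaining questions.** Theorem 1 gives the order of $\rho_n$ for every pair considered, but the leading constant is left undetermined in two cases. One is when the order lies strictly between $n^{-1}$ and $n^{-1/2}$. The other is when $\kappa$ is bounded but does not vanish at the ends; there Theorem 2 only confines the limit points of $n\rho_n$ to $[\kappa^*,C\kappa^*]$. No closed form is given for $v(r)$ when $r<1$, and the admissibility of $\mathbf t^*$ is not claimed.
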